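# THE GAP OF DIVISIBLE SKIVING AND CUTTING STOCK INSTANCES IN TERMS OF THEIR ITEM LENGTHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An instance of the one-dimensional skiving or cutting stock problem belongs to the divisible case if every item length divides the object length $L$. The additive integrality gap of such an instance can exceed one, and we ask how the item lengths limit this excess. Let $\lambda$ be the largest value of $l_il_j/L^2$ over all pairs of item lengths neither of which divides the other. For both problems we prove that the gap of a divisible instance is less than $1+C\lambda$, where $C$ is an absolute constant that we do not compute. Every possible value $\lambda>0$ occurs for an instance with three item types and gap at least $1+\lambda/7$. In particular, the worst gap of divisible instances whose items have length at most $L/k$ is $1+\Theta(k^{-2})$.

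**Keywords:** Cutting and Packing, Divisible Case, Additive Integrality Gap, Unit Fractions, Geometry of Numbers.

## 1 INTRODUCTION

In the one-dimensional skiving stock problem (SSP), $b_i$ items of length $l_i$ are available for $i=1,\dots,m$. The task is to form as many disjoint groups of total length at least $L$ as possible [1, 16]. In the cutting stock problem (CSP), all items must be distributed among as few groups of total length at most $L$ as possible. Both problems are usually approached through a pattern-based linear relaxation, whose additive error is called the gap.

For general CSP instances the gap is now known to be unbounded [15]. In the divisible case, which is also studied as bin packing and bin covering with unit fractions [2], it is less than $4/3$ for both problems [10]. This paper determines, up to a constant factor, how far the gap of the divisible case can exceed one when the item lengths are taken into account.

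## 2 DEFINITIONS AND NOTATION

Let $E=(m,l,L,b)$ be an instance. We assume throughout that $L/l_i\in\mathbb N$ for all $i$. The optimal values of the SSP and the CSP are denoted by $z^*(E)$ and $z^*_{CSP}(E)$. The standard relaxations use all patterns $a\in\mathbb Z_+^m$ with $l^\top a\ge L$ and $l^\top a\le L$, respectively. In the divisible case, both have the optimal value $z_c^*(E)=l^\top b/L$. The gaps are
$$\Delta(E)=z_c^*(E)-z^*(E),\qquad \Delta_{CSP}(E)=z^*_{CSP}(E)-z_c^*(E).$$

**Definition 1.** Two numbers are *incomparable* if neither is an integer multiple of the other. We put
$$\lambda(E)=\max\{l_il_j/L^2 : l_i \text{ and } l_j\text{ are incomparable}\},$$
and $\lambda(E)=0$ if there is no such pair.

After scaling to $L=1$, the items form a finite multiset $X$ of unit fractions. Subsets always respect multiplicities. We write $w(X)$ for the *weight* (total length) of $X$ and $\Sigma(X)$ for the set of weights of its subsets. The *share* $\mu_n$ of a denominator $n$ is the weight of all items $1/n$ in $X$.

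**Definition 2.** Let $k\in\mathbb N$. The multiset $X$ is *$k$-admissible* if $nn'\ge k^2$ for any two incomparable denominators of $X$. An item $1/n$, or its denominator, is *long* if $n<k$ and *short* otherwise. We say that $X$ has *accuracy* $\varepsilon$ if $\Sigma(X)$ meets both $[1-\varepsilon,1]$ and $[1,1+\varepsilon]$.

We write $x^+=\max\{x,0\}$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. We use the standard bounds $2\sqrt M$ and $M^{o(1)}$ for the number of divisors of $M$.

## 3 MOTIVATION AND CONTRIBUTIONS

The upper bound for the divisible case of the SSP has been lowered from $2$ [11] to $3/2$ [12] and then to $4/3$ [10]. Better bounds for subclasses are given in [13]. The largest known gaps approach $22/21$.

Our question comes from two results of Martinovic and Scheithauer [14]. First, if the item lengths form a divisibility chain, the gap is less than one (see also [3]). Second, for coprime $\xi_1,\xi_2\ge 2$, they construct an instance with lengths $1/\xi_1$, $1/\xi_2$, $1/(\xi_1\xi_2+1)$ and gap
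$$1+\frac{\xi_1\xi_2-\xi_1-\xi_2}{\xi_1\xi_2(\xi_1\xi_2+1)}.$$
To optimize within this family, they observe that the excess over one is less than $1/(\xi_1\xi_2)$, which equals $\lambda(E)$. *Does an estimate of this kind hold for every divisible instance?*

This is not obvious. With items of length about $1/k$, greedy filling may waste about $1/k$ on each object. The estimate would allow a waste of only $O(k^{-2})$ on all objects together, however many there are. We show that the answer is nevertheless affirmative.

- Theorem 1 proves $\Delta(E)<1+C\lambda(E)$ and $\Delta_{CSP}(E)<1+C\lambda(E)$ for all divisible instances, regardless of $m$ and $b$.
- Theorem 2 shows that this order is attained for every incomparable pair of denominators. Thus the construction of [14] is optimal up to a constant factor, among instances with any number of item types.
- Corollary 1 gives the worst-case gap $1+\Theta(k^{-2})$ for divisible instances with lengths at most $L/k$.

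To our knowledge, the order of the excess in terms of the item lengths was not known before. Since $C$ is not computed, the bound $4/3$ is improved only when $\lambda(E)$ is sufficiently small.

The closest number-theoretic work concerns a question of Erdős and Graham [6]. Korsky [9] shows that unit fractions of large total weight $T$ have a subset sum within $\exp(-c\sqrt{T\log T})$ of one from below. We need a different regime, with bounded weight (as small as $2$) and an accuracy that improves with the denominators.

Several ideas below have precedents. Merging of equal fractions is used in [9, 10]. Denominators with multiples in a short interval are counted in [5, 9]. Reserving a small subset whose subset sums contain a progression is a standard device of additive combinatorics, see [4].

## 4 MULTISETS WITHOUT A SUBSET SUM CLOSE TO ONE

### 4.1 Reduced Multisets

Part (i) of the first lemma is the usual argument for divisibility chains [3, 14].

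**Lemma 1.**

1. *If the denominators of $X$ are pairwise comparable multiples of $d$ and $w(X)\ge1/d$, then $1/d\in\Sigma(X)$.*
2. *If $X$ is $k$-admissible and $1\notin\Sigma(X)$, then every share is less than $1$, and the long items weigh less than $1$ in total.*
3. *If $X$ is $k$-admissible and $w(X)\ge1$, then $X$ has accuracy $1/k$.*

We refer to these parts as (i)–(iii), and likewise in Lemma 2.

*Proof.* For (i), add the items in order of non-increasing length. The current sum and $1/d$ are both multiples of the next item, so $1/d$ cannot be skipped. Long denominators are pairwise comparable, so (ii) follows from (i). For (iii), we may assume $1\notin\Sigma(X)$. Take all long items, and then add short items until the sum passes $1$. □

**Definition 3.** Let $n$ be a denominator of $X$. A nonempty subset $B$ *can be merged into $n$* if

- all denominators of $B$ differ from $n$ and have share at most $\mu_n$, and
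- $w(B)$ is a multiple of $1/n$ with $w(B)\le\mu_n$.

The multiset $X$ is *reduced* if no such pair $(B,n)$ exists.

**Lemma 2.**

1. *For every $X$ there is a reduced multiset $X'$ with $w(X')=w(X)$ and $\Sigma(X')\subseteq\Sigma(X)$ that uses only denominators of $X$.*
2. *Distinct denominators $n,n'$ of a reduced multiset satisfy $\min\{\mu_n,\mu_{n'}\}<1/\gcd(n,n')$. In particular, $n\mid n'$ implies $\mu_{n'}<1/n$.*
3. *Let $X$ be reduced and $k$-admissible, with smallest denominator $p$. Then the long items other than $1/p$ weigh less than $1/p$ in total.*

*Proof.* (i) Replace a mergeable subset $B$ by $nw(B)$ copies of $1/n$. Since $w(B)\le\mu_n$, every multiple of $1/n$ up to $\mu_n+w(B)$ was already obtainable from $B$ and the old copies of $1/n$. Hence no new subset sum appears. The sum of the squared shares strictly increases. Only finitely many multisets have the given weight and denominators, so the process stops.

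(ii) Otherwise, items of weight $1/\gcd(n,n')$ from the type with the smaller share can be merged into the other type. For the last assertion use $\mu_n\ge1/n$.

(iii) These items have pairwise comparable denominators divisible by $p$, and by (ii) their shares are less than $\mu_p$. If they weighed at least $1/p$, Lemma 1(i) would give a subset that can be merged into $p$. □

We will use the inequality
$$\operatorname{lcm}(n_1,\dots,n_r)\ \ge\ \prod_i n_i\Big/\prod_{i<j}\gcd(n_i,n_j),\tag{1}$$
which can be checked for each prime separately.

**Lemma 3.** *There is an absolute constant $C_1\in\mathbb N$ with the following property. Let all denominators of $X$ divide $M$ and be at least $h>0$, and let $1\notin\Sigma(X)$. Then $w(X)\le C_1$ if $M\le h^4$. In every case, $w(X)\le C_1+2M/h^2$.*

*Proof.* All shares are less than $1$. If $M>h^4$, counting divisors gives $w(X)\le2\sqrt M\le2M/h^2$.

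Now let $2\le M\le h^4$; for $M=1$ the multiset is empty. We may assume that $X$ is reduced. Denominators with share at least $M^{-1/50}$ have pairwise greatest common divisors below $M^{1/50}$. By (1), five of them would have a least common multiple of at least $M^{5/4-1/5}>M$. So there are at most four. The other denominators contribute at most $M^{o(1)}M^{-1/50}=O(1)$. □

### 4.2 Tools from the Geometry of Numbers

We quote two results.

- **Transference (Håstad [7]).** Let $\Gamma$ be a lattice of full rank in an $s$-dimensional Euclidean space. For every point $y$ there is a nonzero dual lattice vector $N$ with $\|\langle N,y\rangle\|/|N|\ge\operatorname{dist}(y,\Gamma)/(6s^2+1)$.
- **Flatness (Khinchine, see [8]).** There is an absolute constant $\omega\in\mathbb N$ with the following property. If $1\le d\le4$ and a nonempty compact convex set in $\mathbb R^d$ contains no integer point, then some nonzero integer linear form varies by at most $\omega$ on this set.

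**Lemma 4.** *Let $n_1,\dots,n_s\in\mathbb N$, $y\in\mathbb R^s$ and $\eta,\delta>0$. Suppose that no $a\in\mathbb Z^s$ satisfies*
$$|a_i/n_i-y_i|\le\eta\quad\text{for all }i,\qquad\Big|\sum_i(a_i/n_i-y_i)\Big|\le\delta .$$
*Then there are $N\in\prod_i n_i\mathbb Z$ and $t\in\mathbb R$ with $\langle N,y\rangle\notin\mathbb Z$ and*
$$|t|\le4s^2/\delta,\qquad|N_i-t|\le4s^2/\eta\quad\text{for all }i.\tag{2}$$

*Proof.* Use the Euclidean norm given by $|v|^2=\sum_i(v_i/\eta)^2+(\sum_iv_i/\delta)^2$. The point $y$ has distance more than $1$ from the lattice $\prod_i\frac1{n_i}\mathbb Z$. Transference gives $N\in\prod_in_i\mathbb Z$ with $\langle N,y\rangle\notin\mathbb Z$ and dual norm at most $4s^2$. Such a linear form can be written as $N_i=r_i/\eta+r_0/\delta$ with $\sum_{i=0}^sr_i^2\le(4s^2)^2$. Take $t=r_0/\delta$. □

**Lemma 5.** *Let $n_in_j\ge k^2$ for $1\le i<j\le s$. Let $N_i=m_in_i$ with $m_i\in\mathbb N$ and $\gcd(m_1,\dots,m_s)=1$. For every $y\in\mathbb R^s$ with $\langle N,y\rangle\in\mathbb Z$ there is $a\in\mathbb Z^s$ with*
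$$\Big|\frac{a_i}{n_i}-y_i\Big|\le\frac{(s-1)\max_jN_j}{2k^2}\quad\text{for all }i,\qquad\Big|\sum_i\Big(\frac{a_i}{n_i}-y_i\Big)\Big|\le\frac{(s-1)\max_j|N_j-N_1|}{2k^2}.$$

*Proof.* Choose $a\in\mathbb Z^s$ with $\sum m_ia_i=\langle N,y\rangle$. The vector $(a_i/n_i-y_i)_i$ is orthogonal to $N$. It is therefore a real combination of the vectors
$$\frac{N_je_1-N_1e_j}{n_1n_j}=\frac{m_j}{n_1}e_1-\frac{m_1}{n_j}e_j,\qquad j=2,\dots,s.$$
These lie in $\prod_i\frac1{n_i}\mathbb Z$. By changing $a$, we can thus make all coefficients at most $1/2$ in absolute value, and both bounds follow. □

### 4.3 An Approximate Common Multiple

The proofs of Section 5 argue by contradiction along a sequence of counterexamples.

**Definition 4.** A *critical sequence* is a sequence of triples $(k,X,J)$ such that

- $J$ is $[1,1+g]$ or $[1-g,1]$, where $k^{-3}\le g\le k^{-1}$;
- $X$ is reduced and $k$-admissible, and $\Sigma(X)\cap J=\emptyset$;
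- $T:=w(X)\ge2-1/k$, and $T$ is bounded along the sequence;
- both $k$ and the smallest denominator $p$ of $X$ tend to infinity.

Asymptotic notation refers to the sequence, and assertions are meant for all sufficiently late members.

**Lemma 6.** *In a critical sequence, the short denominators with share less than $k^{-1/20}$ have total share $o(1)$.*

*Proof.* After setting aside weight $o(1)$, one finds a number close to a multiple of every remaining short denominator. The divisor bound then leaves only $k^{o(1)}$ such denominators. The details are in Appendix A. □

Call a denominator $n$ of $X$ *significant* if it is short and $\mu_n\ge k^{-1/20}$, or if $n=p$ is long and $\mu_p\ge p^{-1/2}$. Let $S$ be the set of significant denominators. By Lemmas 6 and 2(iii),
$$\sum_{n\in S}\mu_n=T-o(1).$$
By Lemma 1(ii), the short members of $S$ have total share at least $1-o(1)$.

**Lemma 7.** *In a critical sequence, there are a positive integer $M\le5\omega/g$ and positive multiples $N_n$ of $n$, for $n\in S$, such that*
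$$\sum_{n\in S}\mu_n|N_n-M|\le2\omega T.\tag{3}$$

*Proof.* Let $n_1,\dots,n_s$ be the short members of $S$, so that $s\le Tk^{1/20}$. Put $\eta=k^{-1/10}$ and $\delta=g/3$. Let $F$ be the real span of all $N\in\prod_in_i\mathbb Z$ that satisfy (2) for some $t$.

**Part 1: $\dim F\le3$.** These vectors have entries of size $O(k^{3.1})$, and any two entries of one vector differ by $O(k^{0.2})$. Four independent ones would have a nonzero $4\times4$ minor. This minor is divisible by a product of four of the $n_i$, so its absolute value is at least $k^4$. Subtracting one column from the other three shows that it is $O(k^{3.7})$, a contradiction.

**Part 2: A flat direction.** Let $\xi$ be the midpoint of $J$. Let $Q$ be the set of $y\in\mathbb R^S$ with

- $\eta\le y_n\le\mu_n-\eta$ for all short $n\in S$,
- $0\le y_p\le\mu_p$ if $p$ is long and significant, and
- $|\sum_ny_n-\xi|\le g/6$.

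Put $\mu'_n=\mu_n-2\eta$ for short $n$, and $\mu_p'=\mu_p$ for long $p$. Then $\mu_n'\ge\mu_n/2$ and $T':=\sum_{n\in S}\mu_n'=T-o(1)$. After a translation, $Q$ becomes
$$\Big\{y':\ 0\le y'\le\mu',\ \Big|\sum_n y_n'-\sigma\Big|\le g/6\Big\},\qquad\sigma=\xi-s\eta=1+o(1).$$
In particular, $Q$ is nonempty.

Consider the linear forms on $\mathbb R^S$ given by a basis of the lattice $F\cap\prod_in_i\mathbb Z$. Add the form $py_p$ if $p$ is long and significant. These are at most four linearly independent forms.

They cannot all be integral at a point $y\in Q$. If they were, Lemma 4 would allow us to round the short coordinates of $y$ to available multiples of $1/n$, changing the sum by at most $g/3$. This would give an element of $\Sigma(X)\cap J$. In particular, there is at least one form.

The flatness theorem, applied to the image of $Q$ under these forms, yields a nonzero vector $N=(N_n)_{n\in S}$ with $n\mid N_n$ such that $\langle N,\cdot\rangle$ varies by at most $\omega$ on $Q$.

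**Part 3: Estimates.** Choose $M$ among the $N_n$ as a median with respect to the weights $\mu_n'$. Then there is a vector $v$ with $|v_n|\le\mu_n'$, $\sum v_n=0$, and $v_n=\mu_n'\operatorname{sgn}(N_n-M)$ whenever $N_n\ne M$. Both points $(\sigma/T')\mu'\pm v/(2T)$ lie in the translated set $Q$. Hence
$$\sum_n\mu_n'|N_n-M|\le\omega T,$$
which gives (3).

The points $((\sigma\pm g/6)/T')\mu'$ also lie in this set, so $|\sum_n\mu_n'N_n|/T'\le3\omega/g$. Therefore $|M|\le3\omega/g+2\omega\le5\omega/g$.

By (3), $|N_n-M|=O(k^{1/20})$ for short $n\in S$, and $|N_p-M|=O(\sqrt p)$ if $p$ is long and significant. Suppose that $N_n=0$ for all short $n\in S$. Then (3) gives $M=O(1)$, so a long coordinate would satisfy $|N_p|<p$. This forces $N=0$, which is excluded. Hence $|N_n|\ge k$ for some short $n$. After a change of sign, if necessary, $M$ and all $N_n$ are positive. □

## 5 AN UPPER BOUND FOR THE GAP

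### 5.1 Extracting a Single Pattern

When the supply is large, one pattern can be filled very accurately.

**Proposition 1.** *There are absolute constants $T_0,k_0\in\mathbb N$ with the following property. If $k\ge k_0$, all denominators of $X$ are at least $k$, and $w(X)\ge T_0$, then $X$ has accuracy $k^{-3}$.*

*Proof.* Let $T_0=2C_1(16\omega+1)+1$, and suppose that there are counterexamples with $k\to\infty$. Delete items until $T_0\le T\le T_0+1$, and apply Lemma 2(i). This gives a critical sequence with $g=k^{-3}$.

By (3), the significant denominators with $|N_n-M|\le8\omega$ have total share at least $3T/4-o(1)\ge T/2$. Each of them divides one of at most $16\omega+1$ positive integers, none exceeding $k^4$. Lemma 3 gives $T/2\le(16\omega+1)C_1$, a contradiction. □

The last patterns are harder, because little choice remains.

**Lemma 8.** *There are absolute constants $C_2,p_0\in\mathbb N$ with the following property. Every $k$-admissible multiset $X$ with $w(X)\ge2-1/k$ whose denominators are all at least $p_0$ has accuracy $C_2/k^2$.*

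*Proof.* Lemma 7 forces a counterexample to consist almost entirely of two item types whose denominators divide consecutive integers. The few other items then supply the required correction. The details are in Appendix B. □

**Proposition 2.** *There is an absolute constant $C_0\in\mathbb N$ such that every $k$-admissible multiset $X$ with $w(X)\ge2-1/k$ has accuracy $C_0/k^2$.*

*Proof.* By Lemma 1(iii), we may assume that $k$ is large. By Lemma 8, we may assume that the smallest denominator $p$ is less than $p_0$. We may also assume $1\notin\Sigma(X)$, so that $p\ge2$. Fix the side from which $1$ is to be approximated.

A denominator not divisible by $p$ is at least $k^2/p\ge k$. Temporarily replace all items with such denominators by copies of $1/(pH)$ of the same total weight, where $H\ge k$ is a common multiple of all denominators.

By Lemma 1(i), the long items split into $j$ groups of weight $1/p$ and a remainder of weight less than $1/p$. Here $1\le j\le p-1$. Put $r=p-j$ and $h=\lfloor k/p\rfloor$.

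Multiply all short lengths by $p$. The results are unit fractions with denominators at least $h$, and their weight is at least
$$2p-p/k-j-1\ \ge\ r+(p-1)-1/h.$$
Apply Lemma 8, with $h$ in place of $k$, to extract successively $r$ disjoint subsets whose weights are within $C_2/h^2$ of $1$ on the chosen side. The required weight $2-1/h$ is available each time. Indeed, $r=1$ if $p=2$, and for $p\ge3$ a spare unit of weight covers the accumulated errors.

Scale back and add the $j$ groups. The resulting weight is within $C_2/h^2\le4C_2p_0^2/k^2$ of $1$ on the chosen side. Finally, exchange the substitute items that were used for original ones, rounding towards the chosen side. The original items have length at most $p_0/k^2$, so this adds an error of at most $p_0/k^2$. □

**Remark 1.** The threshold $2-1/k$ cannot be replaced by a constant below $2$. Take $k-r$ copies each of $1/k$ and $1/(k+1)$, where $1\le r<k/2$. Every subset sum differs from $1$ by at least $r/(k(k+1))$. For $r=\lceil\varepsilon k\rceil$ this has order $1/k$, while the total weight tends to $2-2\varepsilon$.

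### 5.2 The Main Result

**Theorem 1.** *There is an absolute constant $C$ such that every instance $E$ of the divisible case satisfies*
$$z^*(E)\ge\lfloor z_c^*(E)-C\lambda(E)\rfloor,\qquad z^*_{CSP}(E)\le\lceil z_c^*(E)+C\lambda(E)\rceil.$$
*In particular, $\Delta(E)<1+C\lambda(E)$ and $\Delta_{CSP}(E)<1+C\lambda(E)$.*

*Proof.* If $\lambda(E)=0$, apply Lemma 1(i) repeatedly with $d=1$. Otherwise, the items form a $k$-admissible multiset $X$ for $k=\lfloor\lambda(E)^{-1/2}\rfloor$, and $k^{-2}\le4\lambda(E)$.

Both gaps are less than $2$ in the divisible case [10]. This settles all bounded $k$ if $C$ is large enough. We may therefore assume that $k\ge k_0$ and
$$\delta:=(T_0C_0+2)/k^2\le1/k.$$
Define
$$\varepsilon_j=\begin{cases}C_0/k^2,&2\le j\le T_0+1,\\(k+j-T_0-2)^{-3},&j\ge T_0+2.\end{cases}$$
Then $\sum_{j\ge2}\varepsilon_j\le\delta$.

We claim that every $k$-admissible multiset of weight at least $j-1/k$ has accuracy $\varepsilon_j$. For $j\le T_0+1$ this is Proposition 2. Otherwise put $i=j-T_0-2$, and assume that $1$ is not a subset sum. By Lemma 1(ii), the items with denominators below $k+i$ weigh less than $1+i$. The other items weigh at least $T_0$, so Proposition 1 applies with $k+i$ in place of $k$. This proves the claim.

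**The SSP.** Let $K=\lfloor w(X)-\delta\rfloor$. We may assume $K\ge1$. For $j=K,K-1,\dots,2$, remove a subset with weight in $[1,1+\varepsilon_j]$. This is possible because the remaining weight before step $j$ is at least $j$. At the end, weight at least $1$ remains. Hence $z^*(E)\ge K$.

**The CSP.** Let $K=\lceil w(X)+\delta\rceil$. Add copies of $1/H$ until the weight is exactly $K-\delta$, where $H$ is a common multiple of $k^2$ and all denominators. This preserves $k$-admissibility. For $j=K,K-1,\dots,2$, remove a subset with weight in $[1-\varepsilon_j,1]$. This is possible because the remaining weight before step $j$ is at least $j-\delta\ge j-1/k$. At the end, weight at most $1$ remains. Hence $z^*_{CSP}(E)\le K$.

Since $\delta\le4(T_0C_0+2)\lambda(E)$, the theorem follows. □

**Remark 2.** A divisible instance therefore has the integer round-down property $\Delta(E)<1$ whenever the fractional part of $z_c^*(E)$ is at least $C\lambda(E)$.

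## 6 INSTANCES WITH A MATCHING GAP

For coprime $p$ and $q$, the skiving instance below is the one of [14, Subsection 6.2]. For $(p,q)=(2,3)$ and $(3,4)$, the cutting instances are the well-known examples with gaps $31/30$ and $137/132$.

**Theorem 2.** *Let $p<q$ be incomparable positive integers. Put $d=\gcd(p,q)$, $a=p/d$, $b=q/d$, $M=abd$ and $G=ab-a-b$. There are divisible instances $E_+$ and $E_-$ with three item types, whose two longest lengths are $L/p$ and $L/q$, such that $\lambda(E_\pm)=1/(pq)$ and*
$$\Delta(E_+)\ge1+\frac{G}{M(M+1)}\ge1+\frac1{7pq},\qquad\Delta_{CSP}(E_-)\ge1+\frac{G}{M(M-1)}\ge1+\frac1{7pq}.$$

*Proof.* Let $E_\pm$ consist of $p-1$ items $1/p$, $b-1$ items $1/q$, and $M\pm1-G$ items $1/(M\pm1)$. Since $M-1>q$, we have $\lambda(E_\pm)=1/(pq)$. The total weight is
$$2\pm\frac{G}{M(M\pm1)}.$$
Assign $b$, $a$ and $1$ *units* to an item of the first, second and third type, respectively. There are $2M\pm1$ units in total.

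No subset of the first two types has exactly $M$ units. Indeed, $ib+ja=M$ implies $b\mid j$, hence $j=0$ and $i=p$, and only $p-1$ such items are available.

Each unit of the first two types has length $1/M$. A unit of the third type is shorter than this in $E_+$ and longer in $E_-$. Thus a group of weight at least $1$ in $E_+$ needs at least $M+1$ units, which gives $z^*(E_+)\le1$. A group of weight at most $1$ in $E_-$ has at most $M-1$ units, which gives $z^*_{CSP}(E_-)\ge3$.

Finally, $2\le a<b$ implies $G\ge ab/6$ and $M+1\le7M/6$. Together with $M^2=ab\,pq$, this gives the last inequalities. □

**Corollary 1.** *The following statements hold for both the SSP and the CSP.*

1. *Let $p<q$ be incomparable. Over all divisible instances whose two longest lengths are $L/p$ and $L/q$, the supremum of the gap lies between $1+1/(7pq)$ and $1+C/(pq)$.*
2. *Let $k\ge2$ be an integer. Over all divisible instances with lengths at most $L/k$, the supremum of the gap lies between*
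$$1+\frac{k^2-k-1}{k(k+1)(k^2+k+1)}\qquad\text{and}\qquad1+\frac C{k^2}.$$

*Proof.* Combine Theorems 1 and 2, taking $(p,q)=(k,k+1)$ for the second statement. □

## 7 CONCLUSIONS

In the divisible case, the worst-case excess of the gap over one has the same order as the largest product of two incomparable normalized lengths. Neither the number of item types nor their availabilities can increase this order, and three item types suffice to attain it.

The best constant in Theorem 1 remains open. In particular, we do not know whether the suprema in the second part of Corollary 1 equal $1+(1+o(1))k^{-2}$. Our argument also does not decide whether $22/21$ is the gap of the whole divisible case of the SSP.

## APPENDIX A: PROOF OF LEMMA 6

**Part 1: Very short items.** The items of length at most $g$ weigh less than $1/k$ in total. Suppose otherwise. Take all long items; their weight is below $\min J$ by Lemma 1(ii) and $\Sigma(X)\cap J=\emptyset$. Add short items of length greater than $g$ as long as the weight stays below $\min J$. The items of length at most $g$ then suffice to reach $\min J$, and they cannot skip $J$. This is a contradiction.

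The other short items have denominators below $k^3$. For each power of two $P\in(k/2,k^3]$, those with denominators in $[P,2P)$ form *class $P$*. There are at most $\ell:=\lceil9\log_2k\rceil$ classes.

**Part 2: Reserving items.** Regard equal items as distinguishable. Call a set of items *separated* if the weights of any two distinct subsets differ by at least $k^{-8}$. Since $T$ is bounded, a separated set has at most $\ell$ items.

From class $P$, remove successively $R_P+1$ inclusion-maximal separated sets, where $R_P=\lfloor P/\ell^3\rfloor$. These sets are empty once the class is exhausted. Call the first $R_P$ sets *reserves* and the last one the *basis* of the class. The total weight removed is $O(1/\ell)$.

Maximality has the following consequence.

(∗) If an item $x$ of the class is still present after a set $B$ has been removed, then $|x-w(U)+w(V)|<k^{-8}$ for some disjoint $U,V\subseteq B$.

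Let $1/n_1,\dots,1/n_s$ be the items of all bases, so that $s\le\ell^2$. If $s=0$, all classes are exhausted and the lemma follows.

Otherwise, give each basis item $1/n_i$ of class $P$ its own $r_i=\lfloor R_P/\ell\rfloor$ reserves. Then $r_i/n_i\ge1/(3\ell^4)$ and $\sum_ir_i/n_i=o(1)$. In each of these reserves, fix sets $U,V$ as in (∗) for $x=1/n_i$. By selecting either $U$ or $V$ from each reserve, we can realize every number
$$w_0+\sum_i a_i/n_i,\qquad a_i\in\{0,\dots,r_i\},$$
up to an error of at most $2k^{-5}$. Here $w_0=o(1)$ is the total weight of all the sets $V$.

**Part 3: Applying transference.** The items that were not removed weigh at least $2-o(1)$, and the short ones among them weigh at least $1-o(1)$. Their subset sums come within $1/k$ of every number in $[0,3/2]$. To see this, first add long items as long as they fit, and then add short items.

Let $\xi$ be the midpoint of $J$. We can thus choose such a subset sum $w_1$ and a vector $y\in\mathbb R^s$ with
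$$w_0+w_1+\sum_iy_i=\xi,\qquad\Big|y_i-\frac{r_i}{2n_i}\Big|\le\frac1k\quad\text{for all }i.$$
Put $\eta=1/(10\ell^4)$ and $\delta=g/3$. A vector $a$ as in Lemma 4 would satisfy $0\le a_i\le r_i$ and would produce an element of $\Sigma(X)\cap J$. Hence there are $N\ne0$ and $t$ with
$$n_i\mid N_i,\qquad|t|\le12\ell^4k^3,\qquad|N_i-t|\le40\ell^8.$$
Since some $|N_i|$ is at least $k$, we may assume $t\ge k/2$.

**Part 4: Counting denominators.** Let $1/n$ be an item of class $P$ that was not removed. Applying (∗) to the basis of this class gives
$$\|t/n\|\le\ell\cdot\frac{40\ell^8}{P}+tk^{-8}\le\frac{81\ell^9}{n}.$$
So $n$ divides an integer within $81\ell^9$ of $t$. All these integers are positive and at most $k^4$. By the divisor bound, there are only $k^{o(1)}$ such denominators.

Those with share less than $k^{-1/20}$ therefore contribute $o(1)$. The removed items and the items of Part 1 also contribute $o(1)$. □

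## APPENDIX B: PROOF OF LEMMA 8

Suppose that the lemma is false. Then there are counterexamples with $gk^2\to\infty$ and $p\to\infty$, where $g$ is the length of the avoided interval $J$. Lemma 1(iii) gives $g<1/k$, so $k\to\infty$.

Delete items until $2-1/k\le T\le2+o(1)$, and apply Lemma 2(i). We obtain a critical sequence. Lemma 7 provides
$$M=o(k^2),\qquad\sum_{n\in S}\mu_n|N_n-M|\le5\omega.$$

**Part 1: Boundedly many item types.** Fix the constants
$$\gamma=10^{-3},\qquad D=20\omega/\gamma,\qquad\kappa=\frac{\gamma}{4(2D+1)}.$$
The significant denominators with $|N_n-M|>D$ have total share at most $\gamma/4$. Group the others according to the value $N=N_n$, which is $o(k^2)$.

A group has at most two short members. Indeed, by Lemma 2(ii) and (1), three would have a least common multiple of at least $k^{3-3/20}>N$. So a group has at most three members.

Any two members of a group have greatest common divisor at least $\min\{p,k^2/N\}$, by considering the comparable and incomparable cases. This tends to infinity. By Lemma 2(ii), all members except one of largest share therefore have share $o(1)$.

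From each group keep a member of largest share, provided that this share is at least $\kappa$. We obtain denominators $n_1,\dots,n_s$ with $s\le2D+1$. Write $\mu_i\in[\kappa,1)$ for their shares and $N_i$ for their multiples, which are pairwise distinct. Their total share $T_1$ satisfies $|T_1-2|\le\gamma$. By Lemma 2(ii) they are pairwise incomparable, so $n_in_j\ge k^2$ for $i\ne j$.

Divide all $N_i$ by $\gcd(N_1/n_1,\dots,N_s/n_s)$. They remain distinct positive multiples of the $n_i$, are $o(k^2)$, and differ by at most $2D$. Lemma 5 now applies to them.

**Part 2: Two dominant item types.** Put $\tilde\mu_i=2\mu_i/T_1$, so that $\sum\tilde\mu_i=2$. Redefine $M$ as one of the $N_i$ that is a median for these weights. Let
$$\alpha=\sum_i\tilde\mu_i(M-N_i)^+,\qquad\beta=\sum_i\tilde\mu_i(N_i-M)^+.$$
On the set $\{\tilde y:0\le\tilde y\le\tilde\mu,\ \sum\tilde y_i=1\}$, the form $\sum(N_i-M)\tilde y_i$ takes exactly the values in $[-\alpha,\beta]$.

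Let $\xi=1\pm sD/k^2$, with the sign pointing into $J$. Since $gk^2\to\infty$, all numbers within $sD/k^2$ of $\xi$ lie in $J$. For $\tilde y$ as above, put
$$y=\xi\big((1-4\gamma)\tilde y+2\gamma\tilde\mu\big).$$
Then $\sum y_i=\xi$ and $\gamma\kappa\le y_i\le\mu_i-\gamma\kappa$. If $\langle N,y\rangle$ were an integer, Lemma 5 would change each coordinate by $o(1)$ and produce an element of $\Sigma(X)\cap J$. Hence the interval
$$\xi M+\xi\,\big[-\alpha+2\gamma(\alpha+\beta),\ \beta-2\gamma(\alpha+\beta)\big]$$
contains no integer. Its length is thus less than $1$, and $\xi M=M+o(1)$. It follows that
$$\alpha+\beta\le1.005,\qquad\min\{\alpha,\beta\}\le0.003.$$

Suppose $\alpha\le0.003$; the other case is symmetric. The $\tilde\mu$-weight below $M$ is at most $0.003$. Since $M$ is a median and shares are less than $1$, the weight at $M$ lies between $0.997$ and $1.001$. So the weight above $M$ is at least $0.996$. The weight at $M+1$ is then at least $2\cdot0.996-\beta\ge0.987$.

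In both cases, after renaming, there is an integer $M=o(k^2)$ such that
$$n_1\mid M,\qquad n_2\mid M+1,\qquad\mu_1=1-a,\qquad\mu_2=1-b,\qquad0<a,b\le0.02.$$
All other items together weigh at most $0.05$. Put $\theta=(M+1)/k^2=o(1)$. From $n_1n_2\ge k^2$ we get $1/n_1\le\theta$, $1/n_2\le\theta$ and $1/k\le\theta$. In particular, $M\to\infty$.

For the pair $n_1,n_2$, Lemma 5 gives the following statement.

(∗∗) If $\theta\le y_i\le\mu_i-\theta$ for $i=1,2$ and $My_1+(M+1)y_2\in\mathbb Z$, then some subset of these two item types has weight within $1/(2k^2)$ of $y_1+y_2$.

**Part 3: Other divisors of $M$ and $M+1$.** Consider the items other than $1/n_1$ whose denominators divide $M$. They weigh at most $0.05$ and $X$ is reduced. So no nonempty subset of them has a weight that is a multiple of $1/n_1$. We distinguish four kinds of denominators.

- Proper divisors of $n_1$ do not occur, by Lemma 2(ii).
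- Denominators incomparable with $n_1$ give lengths at most $n_1/k^2$. There are fewer than $M/n_1$ such items, because any $u$ integers contain a nonempty subset with sum divisible by $u$. Their weight is at most $\theta$.
- Long multiples of $n_1$ contribute less than $1/n_1\le\theta$, by Lemma 1(i).
- For short multiples of $n_1$, multiply the lengths by $n_1$ and apply Lemma 3 with $M/n_1$ and $h=k/n_1$. Their original weight is at most $C_1/n_1+2M/k^2\le(C_1+2)\theta$.

The same argument applies to $n_2$ and $M+1$. Let $Z$ consist of the items whose denominators divide neither $M$ nor $M+1$. Since $T\ge2-\theta$, we obtain
$$w(Z)\ge a+b-(2C_1+9)\theta.\tag{4}$$

**Part 4: The items of $Z$.** Now let $\xi=1\pm k^{-2}$, again with the sign pointing into $J$. Let $Y\subseteq Z$ have weight $y$, and let $f$ be the fractional part of $My$. Put
$$y_2=f-M(\xi-1),\qquad y_1=\xi-y-y_2.$$
Then $My_1+(M+1)y_2$ is an integer. If
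$$(a-y)^++3\theta\le f\le1-\max\{b,y\}-3\theta,$$
then (∗∗) applies. Adding $Y$ to the resulting subset gives an element of $\Sigma(X)\cap J$, which is impossible.

Let $\rho(Y)\in(-1/2,1/2]$ be the representative of $My$ modulo $1$. We have shown that
$$-\max\{b,y\}-3\theta<\rho(Y)<(a-y)^++3\theta\qquad\text{for all }Y\subseteq Z.\tag{5}$$
In particular, $|\rho(Y)|<0.06$ for all $Y\subseteq Z$, so $\rho$ is additive on disjoint subsets of $Z$.

For a single item $1/n$ of $Z$, we have $\rho=(M-N)/n$, where $N$ is a multiple of $n$. By the definition of $Z$, $N$ is neither $M$ nor $M+1$. Hence $\rho\ge1/n$ or $\rho\le-2/n$.

Let $y_+$ and $y_-$ be the weights of the items of these two kinds. Applying (5) to each kind gives
$$y_+<(a-y_+)^++3\theta,\qquad2y_-<\max\{b,y_-\}+3\theta.$$
Thus $w(Z)=y_++y_-<(a+b)/2+6\theta$. Together with (4), this yields
$$a+b\le(4C_1+30)\theta.$$

**Part 5: The contradiction.** Put $c=4C_1+33$, and choose
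$$(y_1,y_2)=\begin{cases}\big(c(M+1)/k^2,\ 1-cM/k^2\big),&\text{if }J=[1,1+g],\\[2pt]\big(1-c(M+1)/k^2,\ cM/k^2\big),&\text{if }J=[1-g,1].\end{cases}$$
Then $My_1+(M+1)y_2$ equals $M+1$ or $M$, respectively. The bound on $a+b$, together with $\theta\to0$ and $M\to\infty$, gives $\theta\le y_i\le\mu_i-\theta$ for $i=1,2$.

Moreover, $y_1+y_2=1\pm c/k^2$, with the sign pointing into $J$. Since $gk^2\to\infty$, statement (∗∗) produces an element of $\Sigma(X)\cap J$. This contradiction proves the lemma. □
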